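\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}
\renewcommand{\thelem}{A\arabic{lem}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\uf}{u_{\mathrm f}}
\newcommand{\Jf}{J_{\mathrm f}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lev}{lev}

\begin{document}

\title{Fast Switching Beyond Every Polynomial Order in Mixed-Integer Model Predictive Control}
\author{Claude}
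\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sum-up rounding reproduces the endpoint of a relaxed trajectory up to an error of order $1/N$, where $N$ is the number of switching cells per sampling interval.
We determine when arbitrarily high orders are possible on the same grid.
For real-analytic systems with finitely many modes that satisfy the Lie algebra rank condition, there are two cases.
Either some function of the state is a pure integrator of the control, and the worst-case endpoint error decays at most polynomially, or the endpoint of every regular relaxed trajectory can be met to every order in $1/N$.
Near a relaxed steady-state with positive multipliers, controllable linearization, and invertible Jacobian, we show that $N=\exp(O((\log\log(1/\varepsilon))^{5/2}))$ cells connect any two states up to an error $\varepsilon$, while order $\log(1/\varepsilon)$ is necessary.
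These results hold for every system that meets the stated conditions.
For the disturbance-free plant, model predictive control with stabilizing terminal conditions and a modified switching law near the steady-state inherits these accuracies as radii of practical asymptotic stability at the sampling instants.
\end{abstract}

\begin{IEEEkeywords}
Model Predictive Control, Integer Approximation, Oversampling, Lie Brackets, Practical Asymptotic Stability.
\end{IEEEkeywords}

\section{Introduction}

A standard way to solve a mixed-integer optimal control problem is to convexify the dynamics, solve the relaxed problem, and round its solution on a time grid.
Sager et al.\ \cite{Sager2012} show that sum-up rounding (SUR) produces a state error that is at most proportional to the grid width.
The tight bound for the accumulated control error is derived in \cite{Kirches2020}.
Other reconstruction methods minimize the accumulated control error \cite{Sager2011} or a local quadratic model of the problem \cite{Buerger2023,Nurkanovic2026}.

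In mixed-integer model predictive control (MI-MPC), the desired steady-state is often feasible only for the relaxed system.
The general theory for discrete actuators in \cite{Rawlings2017} then does not apply, and one aims at a small neighborhood of the steady-state instead, see \cite{Aguilera2013} for linear plants.
Makarow and Kirches \cite{Makarow2024} propose to divide each sampling interval into $N$ cells and to round the relaxed feedback on this finer grid.
They treat the rounding error at the next sampling instant as a perturbation and obtain practical asymptotic stability from inherent robustness \cite{Allan2017}.
Their estimate requires $N$ to be of order $1/\varepsilon$ for a one-step error $\varepsilon$.

The switching grid is limited by the hardware, so it matters how large $N$ really has to be.
For an integrator with two modes, the reachable states form a lattice, and order $1/\varepsilon$ is necessary.
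On the other hand, $m$ modes generate $m^N$ switching sequences, which leaves room for far smaller errors.
The question is whether the endpoints of these sequences spread out for a \emph{given} plant.
For feedback, they must do so from every initial state near the set-point.

Related questions have been studied in other settings.
The authors in \cite{Chitour2001,Bicchi2002} investigate whether reachable sets of quantized systems are dense or discrete, for a fixed step width and unbounded time.
One-bit sigma-delta modulation attains every polynomial order \cite{Daubechies2003} and even exponential accuracy \cite{Gunturk2003}, but its error is measured after a linear low-pass filter.
The Solovay--Kitaev theorem \cite{Dawson2006} and its inverse-free version \cite{Bouland2021} approximate special unitary matrices by words of polylogarithmic length in a fixed universal set of gates.
Our maps are nonlinear, they depend on $N$, and the total time is fixed, so a switching decision cannot in general be undone.
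We are not aware of an earlier endpoint estimate of arbitrary order in this setting.

\textit{Contributions}.
Section~\ref{sec:problem} defines the endpoint gap of the oversampling grid for real-analytic modes.
Section~\ref{sec:stab} shows that a local bound for this gap is also a radius of practical stability.
Section~\ref{sec:rounding} contains the main results.
Under the Lie algebra rank condition, a pure integrator is the only obstruction to rounding regular relaxed trajectories with endpoint errors of every order (Theorem~\ref{thm:dichotomy}).
Near a steady-state with positive multipliers, controllable linearization, and invertible Jacobian, the gap is at most $\exp(-\exp(c(\log N)^{2/5}))$, and the ripple between the sampling instants is almost of order $1/N$ (Theorem~\ref{thm:rate}).
Theorem~\ref{thm:mpc} transfers both bounds to disturbance-free MI-MPC.
Section~\ref{sec:examples} verifies the conditions for the example of \cite{Makarow2024} and for a power converter.

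The proofs draw on three known ideas.
Coarse-to-fine correction is the pattern of the Solovay--Kitaev algorithm.
The word pairs for a fixed order come from the semigroup identities for nilpotent groups \cite{Malcev1953,Neumann1963}.
The recursive substitution of words into patterns found by the pigeonhole principle is inspired by Dud\'ik and Schulman \cite{Dudik2003}, who construct distinct words with the same subsequence counts.
Such identities make two words act almost equally.
The main new work is to keep their small difference effective in every state direction and on every scale.

\textit{Notation}.
We write $\|\cdot\|$ for the Euclidean norm and its operator norm.
The closed balls of radius $\delta$ about the origin of $\RR^n$ and $\mathbb C^n$ are $\BB_\delta$ and $\DD_\delta$.
Let $[k]:=\{0,\dots,k-1\}$ and $\lev_c g:=\{x\mid g(x)\le c\}$.
The Jacobian of $g$ is $Dg$, the flow of a vector field $f$ is $e^{tf}$, and $[Y,Z]:=DZ\,Y-DY\,Z$.
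The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{Gruene2017}.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Finite Control Set and Relaxation}

Consider $\dot x=f(x,v)$ with $x\in\RR^n$ and $v\in\{v^1,\dots,v^m\}$, $m\ge2$.
We call $f_i:=f(\cdot,v^i)$ the modes.
Outer convexification and relaxation give
\begin{equation}
\dot x=\sum_{i=1}^m u_i(t)f_i(x),\qquad u(t)\in\UU:=\Big\{u\in[0,1]^m\;\Big|\;\sum_{i=1}^m u_i=1\Big\}.
\label{eq:relaxed}
\end{equation}
A relaxed control is a measurable function with values in $\UU$.
The solution of \eqref{eq:relaxed} with initial state $x$ is $\varphi(t,x,u)$.

\begin{assum}[Analytic Modes]\label{as:analytic}
The modes are real-analytic on $\RR^n$, and all solutions of \eqref{eq:relaxed} exist for all $t\ge0$.
\end{assum}

A pair $(\bar x,u)$ is \emph{regular at time} $\bar t>0$ if there are bounded measurable functions $d_1,\dots,d_n$ such that $u^a:=u+\sum_j a_jd_j$ is a relaxed control for small $a\in\RR^n$, and $a\mapsto\varphi(\bar t,\bar x,u^a)$ has an invertible Jacobian at $a=0$.
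The inverse function theorem with parameters then provides, for all $(t,x,z)$ near $(\bar t,\bar x,\varphi(\bar t,\bar x,u))$, a vector $a$ with
\begin{equation}
\varphi(t,x,u^a)=z,\qquad \|a\|\le C\|z-\varphi(t,x,u)\|.
\label{eq:ift}
\end{equation}

\begin{assum}[Steady-State]\label{as:steady}
There is $\uf\in\UU$ with positive entries such that $f_0:=\sum_i u_{\mathrm f,i}f_i$ vanishes at the origin.
The pair $(A,B)$ with $A:=Df_0(0)$ and $B:=(f_i(0)-f_1(0))_{i=2}^m$ is controllable.
\end{assum}

Under Assumption~\ref{as:steady}, the pair $(0,\uf)$ is regular at every positive time.

\subsection{Oversampling and the Endpoint Gap}

Fix the sampling time $\Delta t>0$.
For an oversampling factor $N$, let $h:=\Delta t/N$.
A \emph{word} $w=i_1\dots i_k$ with letters in $\{1,\dots,m\}$ applies each listed mode for one cell of width $h$.
It has length $k$, duration $kh$, and transition map
\begin{equation}
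\Phi_w:=e^{hf_{i_k}}\circ\dots\circ e^{hf_{i_1}}.
\label{eq:word}
\end{equation}
We identify a word with its binary-valued relaxed control.
The \emph{endpoint gap} is
\begin{equation}
\gamma_N(x,y):=\min\{\|\Phi_w(x)-y\|\mid w\text{ has length }N\}.
\end{equation}
There are $m^N$ words of length $N$.
Comparing volumes shows that for every $x$ and every ball $\mathcal Y$ of radius $\delta$,
\begin{equation}
\sup_{y\in\mathcal Y}\gamma_N(x,y)\ge\delta\,m^{-N/n}.
\label{eq:counting}
\end{equation}
The known upper bound is the following.

\begin{prop}[Sum-Up Rounding, see \cite{Sager2012,Kirches2020}]\label{prop:sur}
Suppose Assumption~\ref{as:analytic} holds.
Let $u,u'$ be relaxed controls on $[0,t]$, $t\le\Delta t$, and let $\varphi(\cdot,x,u)$ stay in a fixed compact set.
If the accumulated deviation $\sigma:=\sup_{s\le t}\|\int_0^s(u-u')\|$ is small enough, then the two trajectories from $x$ differ by at most $C\sigma$, and so do their Jacobians with respect to $x$.
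If $t$ is a multiple of $h$, SUR yields a word $u'$ with $\sigma\le Ch$.
\end{prop}

The claim on the Jacobians is the state estimate applied to \eqref{eq:relaxed} together with its variational equation.

\begin{rem}[Choice of the Relaxed Model]
We predict with the flow $F(x,u):=\varphi(\Delta t,x,u)$ for constant $u\in\UU$.
The model in \cite{Makarow2024} is $\sum_iu_ie^{\Delta tf_i}(x)$, to which Proposition~\ref{prop:sur} does not apply in general.
For $\dot x=vx$ with $v=\pm1$ and $u=(\frac12,\frac12)$, that model gives $\cosh(\Delta t)\,x$, whereas $F$ and SUR with even $N$ give $x$.
The two models agree for linear time-invariant plants.
\end{rem}

\section{Practical Set-Point Stabilization}
\label{sec:stab}

For a horizon $N_{\mathrm h}\ge1$, the relaxed MPC problem is
\begin{equation}
V(x):=\min\Big\{\sum_{k\in[N_{\mathrm h}]}\ell(x_k,u_k)+\Jf(x_{N_{\mathrm h}})\;\Big|\;x_0=x,\ x_{k+1}=F(x_k,u_k),\ u_k\in\UU,\ x_{N_{\mathrm h}}\in\Xf\Big\},
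\end{equation}
with $V(x):=\infty$ if it is infeasible.
Let $\mu(x)$ be the first entry of a minimizing control sequence.

\begin{assum}[Stabilizing Terminal Conditions]\label{as:mpc}
The costs $\ell$ and $\Jf$ are continuous and nonnegative with $\ell(0,\uf)=\Jf(0)=0$, and $\ell(x,u)\ge\alpha_1(\|x\|)$ for some $\alpha_1\in\mathcal K_\infty$.
The terminal set is $\Xf=\lev_\pi\Jf$ with $\pi>0$.
For every $x\in\Xf$, some $u\in\UU$ satisfies $\Jf(F(x,u))\le\Jf(x)-\ell(x,u)$.
\end{assum}

An integer feedback assigns a word $w(x)$ of length $N$ to each state.
Its closed loop at the sampling instants is
\begin{equation}
x_{k+1}=\Phi_{w(x_k)}(x_k).
\label{eq:cl}
\end{equation}
Following \cite{Gruene2017}, the origin is $\mathcal P$-practically asymptotically stable in a set $\mathcal S\supseteq\mathcal P$ if both sets are positively invariant and some $\beta\in\mathcal{KL}$ satisfies $\|x_k\|\le\beta(\|x_0\|,k)$ whenever $x_0\in\mathcal S$ and $x_k\notin\mathcal P$.

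\begin{prop}[Stability From a Local Gap Bound]\label{prop:reduction}
Suppose Assumptions~\ref{as:analytic}--\ref{as:mpc} hold.
Assume that $\gamma_N(x,0)\le\varepsilon_N$ on a fixed neighborhood of the origin, where $\varepsilon_N\to0$.
For every $\rho>0$, there is $\bar r>0$ with the following property.
Let $w(x)$ be the SUR word of $\mu(x)$ if $\|x\|>\bar r$, and any word with $\|\Phi_{w(x)}(x)\|\le\varepsilon_N$ otherwise.
Then, for all large $N$, the origin is $\BB_{\varepsilon_N}$-practically asymptotically stable in $\lev_\rho V$ for \eqref{eq:cl}.
The function $\beta$ and a bound on the number of steps to reach $\BB_{\varepsilon_N}$ are independent of $N$.
\end{prop}

\begin{proof}
Assumption~\ref{as:mpc} gives $V\le\Jf$ on $\Xf$.
Hence $\mathcal S:=\lev_\rho V$ is a bounded neighborhood of the origin, on which $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ for some $\alpha_2\in\mathcal K_\infty$.
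Choose $\bar r$ such that $\BB_{\bar r}\subseteq\mathcal S$ and the gap bound holds on $\BB_{\bar r}$.

Outside this ball, we use the robustness argument of \cite{Allan2017,Makarow2024}.
For $x\in\mathcal S$, shift the optimal sequence and append a terminal control.
Started at $F(x,\mu(x))$, this sequence costs at most $V(x)-\alpha_1(\|x\|)$.
Its terminal cost is at most $\sup_{z\in\Xf}(\Jf(z)-\alpha_1(\|z\|))<\pi$.
By uniform continuity and Proposition~\ref{prop:sur}, it remains feasible at the successor produced by SUR if $N$ is large, and
\[
V(x_{k+1})\le V(x_k)-\alpha_1(\bar r)/2\qquad\text{for }x_k\in\mathcal S\setminus\BB_{\bar r}.
\]
The state thus enters $\BB_{\bar r}$ after at most $\bar k:=2\rho/\alpha_1(\bar r)$ steps.
All later states lie in $\BB_{\varepsilon_N}\subseteq\BB_{\bar r}$.
We can take $\beta(s,k):=2^{\bar k-k}\alpha_1^{-1}(\alpha_2(s))$.
\end{proof}

\section{Control Input Rounding}
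\label{sec:rounding}

It remains to bound the endpoint gap.
An \emph{integrator} is a nonconstant analytic function $\psi:\RR^n\to\RR$ for which there are constants $c_i$ with
\begin{equation}
D\psi(x)f_i(x)=c_i\qquad\text{for all }x\in\RR^n,\ i=1,\dots,m.
\end{equation}
Its increment depends on how often each mode is used, but not on their order.

Let $\LL_k$ be the real span of the brackets $[f_{i_1},[f_{i_2},\dots,f_{i_k}]]$ with $k$ factors, and let $\LL^k:=\sum_{j\ge k}\LL_j$.
We write $\LL^k(x):=\{Z(x)\mid Z\in\LL^k\}$.
The usual Lie algebra rank condition is $\LL^1(x)=\RR^n$.
The condition $\LL^2(x)=\RR^n$ asks that the brackets span the state space without the help of the modes themselves.

\begin{thm}[Integrators Are the Only Obstruction]\label{thm:dichotomy}
Suppose Assumption~\ref{as:analytic} holds.
\begin{enumerate}
\item[(a)] Let $(\bar x,u)$ be regular at time $\Delta t$, and let $\LL^2(\bar y)=\RR^n$ at $\bar y:=\varphi(\Delta t,\bar x,u)$.
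There is a neighborhood of $(\bar x,\bar y)$ on which, for every order $r\in\mathbb N$ and all sufficiently large $N$,
\begin{equation}
\gamma_N(x,y)\le C_rN^{-r}.
\label{eq:allorders}
\end{equation}
For $(x,y)=(\bar x,\bar y)$, this bound is attained by words whose trajectories converge uniformly to $\varphi(\cdot,\bar x,u)$.
\item[(b)] If there is an integrator, then for every ball $\mathcal Y$ there is $c>0$ such that $\sup_{y\in\mathcal Y}\gamma_N(x,y)\ge cN^{1-m}$ for all $x$ and $N$.
\item[(c)] If $\LL^1(x)=\RR^n$ for all $x$, then exactly one of the following holds: there is an integrator, or $\LL^2(x)=\RR^n$ for all $x$.
\end{enumerate}
\end{thm}

Part (a) also applies in open loop.
A terminal equality constraint that is met by such a relaxed control can be met on the grid with any polynomial tolerance.
However, (a) gives no control over the growth of $C_r$, and hence no explicit oversampling factor.
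The next theorem provides one.

\begin{thm}[Quasi-Polylogarithmic Oversampling]\label{thm:rate}
Suppose Assumptions~\ref{as:analytic} and \ref{as:steady} hold and $A$ is invertible.
For every $\eta\in(0,1)$, there are $\hat r,c,C,N_0>0$ such that the following holds for all $N\ge N_0$ and all $x,y\in\BB_{\hat r}$.
Some word $w$ of length $N$ satisfies
\begin{equation}
\|\Phi_w(x)-y\|\le\exp\big(-\exp\big(c(\log N)^{2/5}\big)\big),
\label{eq:rate}
\end{equation}
and its trajectory stays in the ball of radius $C(\|x\|+\|y\|+N^{\eta-1})$ about the origin.
\end{thm}

For small $\varepsilon$, every oversampling factor
\begin{equation}
N\ge\exp\big(C(\log\log(1/\varepsilon))^{5/2}\big)
\label{eq:Neps}
\end{equation}
therefore gives accuracy $\varepsilon$ on $\BB_{\hat r}$.
By \eqref{eq:counting}, no method achieves this with fewer than $n\log(\hat r/\varepsilon)/\log m$ cells.

Both theorems are proved in the Appendix.
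For Theorem~\ref{thm:rate}, we start with $m$ words whose transition maps are close to each other.
We arrange them according to the coefficients of a polynomial with a zero of high order at $1$.
This yields $m$ longer words whose maps are much closer.
At a periodic point, the new differences are essentially a known invertible matrix times the old ones, so controllability survives.
Repeating the step gives a hierarchy of ever finer corrections.

\begin{thm}[Accuracy of Fast Switching in MI-MPC]\label{thm:mpc}
Suppose Assumptions~\ref{as:analytic}--\ref{as:mpc} hold, and let $\rho>0$.
In cases (a) and (b), for all large $N$, a feedback as in Proposition~\ref{prop:reduction} renders the origin $\BB_{\varepsilon_N}$-practically asymptotically stable in $\lev_\rho V$ for \eqref{eq:cl}.
\begin{enumerate}
\item[(a)] If $\LL^2(0)=\RR^n$, one can take $\varepsilon_N=C_rN^{-r}$ for any prescribed $r$.
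\item[(b)] If $A$ is invertible and $\eta\in(0,1)$, one can take $\varepsilon_N=\exp(-\exp(c(\log N)^{2/5}))$.
Once the sampled state is in $\BB_{\varepsilon_N}$, the continuous-time state has norm at most $CN^{\eta-1}$.
\item[(c)] Let $m=2$, and let there be an integrator.
For large $N$, any integer feedback whose sampled solutions from $\lev_\rho V$ all eventually stay in $\BB_\varepsilon$ has $\varepsilon\ge c/N$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), apply Theorem~\ref{thm:dichotomy}(a) to $(0,\uf)$ with $y=0$.
For (b), apply Theorem~\ref{thm:rate} with $y=0$.
In both cases, Proposition~\ref{prop:reduction} gives the claim.

For (c), note that $u_{\mathrm f,1}c_1+u_{\mathrm f,2}c_2=D\psi(0)f_0(0)=0$.
If $c_1=c_2$, both vanish.
Then $\psi$ is constant near the origin by \eqref{eq:ift}, and thus everywhere.
Hence $g:=h|c_1-c_2|>0$.
The increments $\psi(x_{k+1})-\psi(x_k)$ lie in a fixed coset of $g\mathbb Z$.

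If this coset is $g\mathbb Z$, choose $x_0\in\lev_\rho V$ with $\psi(x_0)-\psi(0)\in g/2+g\mathbb Z$, which is possible for large $N$.
Then $|\psi(x_k)-\psi(0)|\ge g/2$ for all $k$.
Otherwise, the increments are bounded away from zero.
A solution that stays in $\BB_\varepsilon$ must then use both a positive and a negative increment, and one of them has modulus at least $g/2$.
In both cases, $\psi$ varies by at least $g/2$ on $\BB_\varepsilon$.
Local Lipschitz continuity of $\psi$ gives $\varepsilon\ge c/N$.
\end{proof}

\section{Examples}
\label{sec:examples}

\textit{Van der Pol oscillator}.
The example in \cite{Makarow2024} has the modes $(x_2,\,(1-x_1^2)x_2-x_1\mp\sin1)^\intercal$ and $\uf=(\frac12,\frac12)$.
Here,
\[
A=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\qquad (B,\,AB)=2\sin(1)\begin{pmatrix}0&1\\1&1\end{pmatrix}.
\]
Both matrices are invertible, so Theorem~\ref{thm:rate} applies.
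Near the set-point, the roughly linear decay of the state gap reported in \cite[Tab.~I]{Makarow2024} is thus not a limit of the grid.

\textit{Boost converter}.
Let $L_0\dot x_1=E_0-(1-v)x_2$ and $C_0\dot x_2=(1-v)x_1-x_2/R_0$ with $v\in\{0,1\}$ and positive parameters.
Every duty cycle $d\in(0,1)$ has a steady-state $\bar x$ with positive entries.
At this point,
\[
\det A=\frac{(1-d)^2}{L_0C_0}>0,\qquad
\det(B,\,AB)=\frac{(1-d)\bar x_2^2}{L_0^2C_0}+\frac{\bar x_1\bar x_2}{R_0L_0C_0^2}+\frac{(1-d)\bar x_1^2}{L_0C_0^2}>0.
\]
Theorem~\ref{thm:rate} applies after a shift of the origin, for all parameter values and also for irrational duty cycles.

\textit{Linear plants}.
Let $f_i(x)=Ax+b_i$ satisfy Assumption~\ref{as:steady}.
If $A$ is singular and $\xi^\intercal A=0$ with $\xi\neq0$, then $\xi^\intercal x$ is an integrator.
The worst-case gap near the origin is therefore at least $cN^{1-m}$ if $\det A=0$, and it satisfies \eqref{eq:rate} otherwise.

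\textit{A singular Jacobian without an integrator}.
For $\dot x=v-x^3$ with $v=\pm1$, we have $A=0$.
The difference of the modes is a constant field.
Bracketing a mode three times with this field gives a nonzero constant field.
Hence $\LL^2(0)=\RR$, and every polynomial order is attainable.

\begin{rem}[Scope]
The high accuracy refers to the sampling instants and requires an exact model and exact state information.
If no mode vanishes at the origin, the state moves by order $1/N$ within each cell, so the ripple cannot be smaller than that.
The results are asymptotic, and our proofs give very large thresholds for $N$.
The polynomials in the proof of Theorem~\ref{thm:rate} do not depend on the plant, but we obtain them by the pigeonhole principle and claim no efficient way to find them.
\end{rem}

\section{Conclusion}

For analytic systems that satisfy the Lie algebra rank condition, only a pure integrator prevents the endpoints of regular relaxed trajectories from being met to every order on an equidistant grid.
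Near an interior steady-state with controllable linearization and invertible Jacobian, the required oversampling factor drops from order $1/\varepsilon$ to the quasi-polylogarithmic bound \eqref{eq:Neps}.
Both results carry over to the practical stability radius of disturbance-free MI-MPC.

A gap remains between \eqref{eq:counting} and \eqref{eq:rate}.
We do not know whether a polylogarithmic oversampling factor always suffices in Theorem~\ref{thm:rate}, or whether \eqref{eq:rate} extends to all systems covered by Theorem~\ref{thm:dichotomy}(a).

\appendix

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\subsubsection{\textbf{Word Pairs}}
Let $\Phi_w^\sigma$ be the map \eqref{eq:word} with $\sigma$ in place of $h$.
Call a vector field $Z$ \emph{realizable at order} $k$ if there are words $p,q$ of equal length with
\begin{equation}
\Phi^\sigma_q-\Phi^\sigma_p=\sigma^kZ+O(\sigma^{k+1}).
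\label{eq:pair}
\end{equation}
All such expansions are locally uniform in $x$, together with their derivatives.
We claim that for $k\ge2$, the space $\LL_k$ is spanned by fields that are realizable at order $k$.

The words $q=ij$ and $p=ji$ realize $[f_i,f_j]$ at order two.
Assume \eqref{eq:pair}, and let $z$ be the empty word or a single letter.
Put
\[
e:=(\Phi^\sigma_p)^{-1}\circ\Phi^\sigma_q=\id+\sigma^kZ+O(\sigma^{k+1}),\qquad g:=\Phi^\sigma_{pz}=\id+\sigma Y+O(\sigma^2),
\]
where $Y$ is the sum of the modes listed in $pz$.
Then
\[
\Phi^\sigma_{pzq}-\Phi^\sigma_{qzp}=\Phi^\sigma_p\circ e\circ g-\Phi^\sigma_p\circ g\circ e=\sigma^{k+1}[Y,Z]+O(\sigma^{k+2}).
\]
The fields obtained for $z=i$ and for the empty word differ by $[f_i,Z]$.
The claim follows by induction.

\subsubsection{\textbf{Long Brackets Span}}
Let $\LL^2(y)=\RR^n$, and let $\mathfrak I$ be the subalgebra of all fields in $\LL^1$ that vanish at $y$.
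Then $\LL^1=\mathfrak I+\LL^2$.
If $\LL^1=\mathfrak I+\LL^k$, then $\LL^2=[\LL^1,\LL^1]\subseteq\mathfrak I+\LL^{k+1}$, and hence $\LL^1=\mathfrak I+\LL^{k+1}$.
Thus $\LL^k(y)=\RR^n$ for all $k$.

Choose a compact neighborhood of $(\bar x,\bar y)$ on which $\LL^2(y)=\RR^n$ and which lies in the interior of the range of validity of \eqref{eq:ift}.
Fix $r\ge2$.
By a finite covering, it suffices to treat a compact set of targets $y$ on which fixed fields $Z_1,\dots,Z_n$ are linearly independent, where $Z_j$ is realized by $(p_j,q_j)$ at an order $k_j\ge r$.
Let $C_*:=\sum_j2^{k_j+1}\max_y\|Z_j(y)\|$.

\subsubsection{\textbf{Successive Correction}}
Let $\epsilon_l:=2^{-l}C_0h$, where $C_0$ is fixed below, and let $\bar l$ be the last index with $\epsilon_{\bar l}\ge h^r$.
For $l\le\bar l$, put $\sigma_{lj}:=h\lceil\epsilon_l^{1/k_j}/h\rceil$.
Since $\epsilon_l\ge h^{k_j}$, we have $\epsilon_l\le\sigma_{lj}^{k_j}\le2^{k_j}\epsilon_l$.
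Repeating each letter $\sigma_{lj}/h$ times implements $p_j$ and $q_j$ with the step $\sigma_{lj}$ on our grid.

Stage $l$ consists, for each $j$, of $M$ such copies of $p_j$ and $M$ such copies of $q_j$, where $M$ is a constant.
Let $\Psi_l$ be its transition map.
All stages together take a time $t_1=O(h^{1/\max_jk_j})$.
Define reference points by $z_{\bar l+1}:=y$ and $z_l:=\Psi_l^{-1}(z_{l+1})$.
They lie within $O(t_1)$ of $y$.

We may replace any copy of $p_j$ by $q_j$, or conversely, without changing the duration.
All partial transition maps have Jacobian $I+o(1)$.
For any integers $a_j$ with $|a_j|\le M$, \eqref{eq:pair} therefore provides a modified stage $W$ with
\[
\Phi_W(x_l)-z_{l+1}=x_l-z_l+\sum_{j=1}^na_j\sigma_{lj}^{k_j}Z_j(y)+o(\epsilon_l)\qquad\text{if }\|x_l-z_l\|\le C_*\epsilon_l,
\]
uniformly in $l$ and $y$.
The real coefficients $a_j$ that cancel $x_l-z_l$ are uniformly bounded, which determines $M$.
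Rounding them to the nearest integers leaves an error of at most $C_*\epsilon_l/4+o(\epsilon_l)\le C_*\epsilon_{l+1}$.

By \eqref{eq:ift}, a relaxed control steers $x$ to $z_0$ in the time $\Delta t-t_1$.
Its SUR word ends within $Ch$ of $z_0$, where $C$ does not depend on $C_0$.
Choose $C_0:=C/C_*$ and append the modified stages.
The final error is at most $C_*\epsilon_{\bar l+1}\le C_*h^r$.
If $(x,y)=(\bar x,\bar y)$, the parameter in \eqref{eq:ift} is $O(t_1)$, so the whole trajectory is within $O(t_1)$ of the relaxed one.
This proves (a).

\subsubsection{\textbf{Integrators}}
Let $\psi$ be an integrator.
If a word of length $N$ contains the letter $i$ exactly $n_i$ times, then $\psi(\Phi_w(x))=\psi(x)+h\sum_ic_in_i$.
This takes at most $(N+1)^{m-1}$ values.
By analyticity, $\psi(\mathcal Y)$ is an interval of positive length.
It contains a point at distance at least $cN^{1-m}$ from all these values.
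Since $\psi$ is Lipschitz continuous on the $1$-neighborhood of $\mathcal Y$, (b) follows.

An integrator satisfies $D\psi\,Z=0$ for all $Z\in\LL^2$, so the alternatives in (c) exclude each other.
Conversely, let $\xi\ne0$ be orthogonal to $\LL^2(z)$ at some point $z$.
The linear functional $\chi(Z):=\xi^\intercal Z(z)$ on $\LL^1$ vanishes on $\LL^2$.
Hence the fields $(Z,\chi(Z))$, $Z\in\LL^1$, form a Lie algebra of analytic vector fields on $\RR^n\times\RR$.
Its rank at $(z,0)$ is $n$.

We use two classical facts \cite{Nagano1966}, \cite[Chap.~5]{Agrachev2004}.
The rank of a Lie algebra of analytic vector fields is constant along each orbit, and a Lie algebra of full rank on $\RR^n$ has a single orbit.
The orbit of $(z,0)$ thus projects onto $\RR^n$, and the extended algebra has rank $n$ over every $x$.
Consequently, $\omega(x)Z(x):=\chi(Z)$ defines a unique analytic one-form $\omega$ on $\RR^n$.
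For $Y,Z\in\LL^1$, we have $\mathrm d\omega(Y,Z)=-\chi([Y,Z])=0$.
Therefore $\omega=D\psi$ for an analytic $\psi$ with $D\psi\,f_i=\chi(f_i)$ and $D\psi(z)=\xi^\intercal$.
This proves (c). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}

Fix an integer $k_0\ge3$ with $3/(k_0+1)\le\eta$, and set
\begin{equation}
\tau_*:=N^{-1/(k_0+1)},\qquad R:=\big\lceil\exp\big(c_0(\log N)^{2/5}\big)\big\rceil.
\end{equation}
The constant $c_0>0$ is chosen in Step~5.
Constants $c,C$ may change between lines and depend only on the modes, $\uf$, $\Delta t$, and $k_0$.
We always take $N$ sufficiently large, with a threshold that may also depend on $c_0$.
In particular, $\log N\le R$, and $R^C\tau_*^{1/2}\to0$ for every fixed $C$.

Fix $\varrho_0>0$ such that the modes extend holomorphically to a neighborhood of $\DD_{4\varrho_0}$.
Every word of sufficiently small duration $t$ satisfies
\begin{equation}
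\|\Phi_w-\id\|_{C^2(\DD_{3\varrho_0})}\le Ct.
\label{eq:nearid}
\end{equation}
Fix $\epsilon_*\in(0,\varrho_0/2]$ such that all real matrices $G$ with $\|G-A\|\le\epsilon_*$ satisfy $\|G^{-1}\|\le C$.
Below, $G$ always denotes such a matrix.

\subsubsection{\textbf{Polynomials}}
The \emph{order} of a nonzero polynomial is the exact multiplicity of its zero at $1$.
Borwein, Erd\'elyi, and K\'os \cite{Borwein1999} prove that a nonzero polynomial of degree at most $L$ with coefficients in $\{-1,0,1\}$ has order at most $C_{\mathrm B}\sqrt L$, where $C_{\mathrm B}\ge1$ is an absolute constant.
We combine this with the classical pigeonhole argument for the Prouhet--Tarry--Escott problem.

\begin{lem}\label{lem:pte}
For every integer $k\ge3$, there is a polynomial with coefficients in $\{-1,0,1\}$, degree less than $k^2$, and order $K$ with $ck/\sqrt{\log k}\le K\le(k-1)/2$.
\end{lem}

\begin{proof}
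For bounded $k$, take $1-\lambda$.
Otherwise, let $L:=\lfloor(k/(3C_{\mathrm B}))^2\rfloor$.
For $S\subseteq[L]$, the vector $(\sum_{j\in S}j^l)_{l\in[K']}$ takes at most $(L+1)^{K'^2}$ values.
This is less than $2^L$ for some integer $K'\ge ck/\sqrt{\log k}$.
Two different sets $S,S'$ then have the same vector, and $\sum_{j\in S}\lambda^j-\sum_{j\in S'}\lambda^j$ has order at least $K'$.
Its order is at most $C_{\mathrm B}\sqrt L\le k/3$.
\end{proof}

Call $P=\sum_{j\in[R]}P_j\lambda^j$ \emph{admissible} if its coefficients are in $\{-1,0,1\}$ and its order $K$ is at least one.
Then $K<R$.
Division by $1-\lambda$ replaces the coefficients by their partial sums.
Hence
\begin{equation}
P=(1-\lambda)^KQ,\qquad \sum_j|Q_j|\le R^{K+1},\qquad |Q(1)|\ge1,
\label{eq:Q}
\end{equation}
where the last inequality holds because $Q$ has integer coefficients.

\begin{lem}\label{lem:matrix}
Let $P$ be admissible of order $K$.
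Then $\|P(e^{\sigma G})\|\le(R^C\sigma)^K$ for $0\le\sigma\le1/R$.
For $0<\sigma\le R^{-3n-3}$, some $s\in\{1,\dots,K\}$ satisfies $\|P(e^{s\sigma G})^{-1}\|\le(R^C/\sigma)^K$.
\end{lem}

\begin{proof}
By \eqref{eq:Q}, $\|Q(e^{zG})\|\le R^{3K}$ for complex $|z|\le1/R$.
This gives the first bound.
On the same disc, $g(z):=\det Q(e^{zG})$ is bounded by $R^{3nK}$, and $|g(0)|\ge1$.
Cauchy's estimate for $g^{(K)}$ on $[0,K\sigma]\subseteq[0,1/(2R)]$ gives
\[
\Big|\sum_{s=0}^K(-1)^s\binom Ks g(s\sigma)\Big|\le\sigma^KK!\,(2R)^KR^{3nK}\le\frac12.
\]
Thus $|g(s\sigma)|\ge2^{-K-1}$ for some $s\ge1$.
The inequality $\|Z^{-1}\|\le\|Z\|^{n-1}/|\det Z|$ yields $\|Q(e^{s\sigma G})^{-1}\|\le R^{CK}$.
Finally, $\|(I-e^{s\sigma G})^{-1}\|\le C/\sigma$ because $\|G^{-1}\|\le C$.
\end{proof}

\subsubsection{\textbf{Alphabets and Their Linear Response}}
For a compact set $S\subset\RR^n$, define
\[
\HH_G(S):=\conv\{\pm G^jv\mid v\in S,\ j\in[n]\}.
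\]
For $|t|\le1$, small $T>0$, and $v\in\RR^n$, we have
\begin{align}
(e^{tG}-I)\HH_G(S)&\subseteq C|t|\,\HH_G(S),\label{eq:H1}\\
\HH_G(\{v\})&\subseteq CT^{1-n}\conv\{\pm e^{gTG}v\mid g\in[n]\}.\label{eq:H2}
\end{align}
Indeed, the Cayley--Hamilton theorem gives $G\HH_G(S)\subseteq C\HH_G(S)$, which implies \eqref{eq:H1}.
It also expresses the powers $((e^{TG}-I)/T)^j$, $j\in[n]$, through $I,G,\dots,G^{n-1}$ with a coefficient matrix $I+O(T)$.
Inverting this matrix gives \eqref{eq:H2}.

An \emph{alphabet} with data $(\tau,\varrho,\nu,\delta)$ is a tuple of words $w_1,\dots,w_m$ of common duration $\tau$.
We require $\tau_*\le\tau\le\tau_*^{1/2}$, $\varrho_0\le\varrho\le2\varrho_0$, and $0<\delta\le\nu\le\tau^2$.
With $\theta:=\Phi_{w_1}$ and $X_i:=\Phi_{w_i}-\theta$, we further require:
\begin{enumerate}
\item[(i)] $\|X_i\|\le\nu$ on $\DD_\varrho$ for all $i$.
\item[(ii)] $\theta(p)=p$ and $D\theta(p)=e^{\tau G}$ for a real point $p$ and a real matrix $G$ with $\|p\|+\|G-A\|\le\epsilon_*$.
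\item[(iii)] The vectors $b_i:=X_i(p)$ satisfy $\BB_\delta\subseteq\HH_G(\{b_2,\dots,b_m\})$.
\end{enumerate}

Consider a concatenation $W$ of $H$ words of an alphabet.
Number its blocks backward in time, so that $t$ blocks follow the block at position $t\in[H]$.
If this block is $w_i$ with $i\ne1$, we say that $W$ has the \emph{kick} $(i,t)$.
Powers of $\theta$ denote iterates.

\begin{lem}\label{lem:response}
Let $H\tau\le2nR^{-2}$, and let $W$ have $q$ kicks.
On $\DD_{\varrho-\varrho_0/(2R)}$,
\begin{equation}
\Phi_W(x)=\theta^H(x)+\sum_{\text{kicks }(i,t)}Y_{i,t}(x)+O(Rq^2\nu^2),\qquad
Y_{i,t}(x):=D\theta^t(\theta^{H-t}x)\,X_i(\theta^{H-t-1}x),
\label{eq:response}
\end{equation}
and $\|Y_{i,t}\|\le C\nu$.
For $\|x-p\|\le\varrho_0/4$, we have $Y_{i,t}(x)=e^{t\tau G}b_i+O(\nu\|x-p\|)$.
\end{lem}

\begin{proof}
By \eqref{eq:nearid}, all intermediate states lie in $\DD_{\varrho-\varrho_0/(4R)}$.
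There, $\|DX_i\|\le CR\nu$ by Cauchy's estimate.
Insert the kicks one by one in chronological order.
When $(i,t)$ is inserted, the state $x'$ before its block is within $Cq\nu$ of $\theta^{H-t-1}x$.
By \eqref{eq:nearid}, the endpoint changes by
\[
\theta^t(\theta x'+X_i(x'))-\theta^t(\theta x')=D\theta^t(\theta x')X_i(x')+O(\nu^2)=Y_{i,t}(x)+O(Rq\nu^2).
\]
Summation gives \eqref{eq:response}.
The bound on $Y_{i,t}$ follows from (i) and \eqref{eq:nearid}.
The last claim follows from $Y_{i,t}(p)=e^{t\tau G}b_i$ and Cauchy's estimate.
\end{proof}

\subsubsection{\textbf{Refining an Alphabet}}
The next lemma reduces $\nu$ and $\delta$ by almost the same factor.

\begin{lem}\label{lem:refine}
There is a constant $C_1\ge1$ with the following property.
Let $P$ be admissible of order $K$.
Let an alphabet satisfy $R^{C_1}\tau\le\tau_*^{1/2}$, $\varrho\ge\varrho_0(1+1/R)$, $\|p\|+\|G-A\|\le\epsilon_*/2$, and
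\begin{equation}
R^{C_1}\nu^2/\tau\le\delta(R^{-C_1}\tau)^K.
\label{eq:small}
\end{equation}
Then suitable concatenations of its words form an alphabet with
\begin{gather*}
\tau\le\tau'\le R^{C_1}\tau,\qquad \varrho'=\varrho-\varrho_0/R,\qquad \nu'=\nu(R^{C_1}\tau)^K,\qquad \delta'=\delta(R^{-C_1}\tau)^K,\\
\|p'-p\|+\|G'-G\|\le R^{C_1}\nu/\tau.
\end{gather*}
\end{lem}

\begin{proof}
The constants $C$ below do not depend on $C_1$, which we choose large at the end.
Take $s$ from Lemma~\ref{lem:matrix} with $\sigma=\tau$.
Let $H:=(m-1)sR$, $\tau':=H\tau$, and $t_i:=(i-2)sR$ for $i=2,\dots,m$.
The word $W_1$ has the kicks $(i,t_i+sj)$ for all $i\ge2$ and all $j$ with $P_j=-1$.
For $i\ge2$, we obtain $W_i$ from $W_1$ by replacing the kicks of type $i$ with the kicks $(i,t_i+sj)$ for which $P_j=1$.
Lemma~\ref{lem:response} gives
\begin{equation}
X_i':=\Phi_{W_i}-\Phi_{W_1}=\sum_jP_jY_{i,t_i+sj}+O(R^C\nu^2).
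\label{eq:newkick}
\end{equation}

\emph{Property (i).}
Define the pullback $\TT Z:=(D\theta)^{-1}Z\circ\theta$ and the field $Z_i:=(D\theta)^{-1}X_i$.
The chain rule gives $Y_{i,t}=D\theta^H\,\TT^{H-1-t}Z_i$.
The reversed polynomial $\lambda^{R-1}P(1/\lambda)$ is admissible of order $K$, and we write it as $(1-\lambda)^K\tilde Q$.
The sum in \eqref{eq:newkick} then equals
\[
D\theta^H\,\TT^a\,\tilde Q(\TT^s)(I-\TT^s)^KZ_i,\qquad a:=H-1-t_i-s(R-1)\ge0.
\]
By \eqref{eq:nearid} and Cauchy's estimate, each factor $I-\TT^s$ multiplies the supremum norm by at most $CR^3\tau$ if we reduce the radius of the domain by $\varrho_0/(2RK)$.
Each remaining power of $\TT$ has exponent at most $H$, and so has norm at most $C$ from $\DD_{\varrho-\varrho_0/(2R)}$ to $\DD_{\varrho'}$.
With \eqref{eq:Q}, we obtain $\|X_i'\|\le\nu(R^C\tau)^K+R^C\nu^2$ on $\DD_{\varrho'}$.
This is at most $\nu'$ by \eqref{eq:small} and $\delta\le\nu$.

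\emph{Property (ii).}
Let $\theta':=\Phi_{W_1}$.
By Lemma~\ref{lem:response} and Cauchy's estimate, $\theta'-\theta^H$ and its Jacobian are $O(R^C\nu)$ for $\|x-p\|\le\varrho_0/4$.
The map $E:=(\theta'-\id)/\tau'$ thus satisfies
\[
\|E(p)\|\le R^C\nu/\tau=o(1),\qquad DE(p)=G+o(1),\qquad \|D^2E\|\le C,
\]
where the last bound is \eqref{eq:nearid}.
The inverse function theorem provides a real zero $p'$ of $E$ with $\|p'-p\|\le R^C\nu/\tau$.
At this point, $D\theta'(p')=e^{\tau'G}+O(R^C\nu)$.
Hence $G':=\log(D\theta'(p'))/\tau'$ is real, and $\|G'-G\|\le R^C\nu/\tau$.

\emph{Property (iii).}
By \eqref{eq:newkick} and Lemma~\ref{lem:response},
\[
b_i':=X_i'(p')=\tilde b_i+O(R^C\nu^2/\tau),\qquad \tilde b_i:=e^{t_i\tau G}P(e^{s\tau G})b_i.
\]
All functions of $G$ commute, and $t_i\tau=o(1)$.
From \eqref{eq:H1} and Lemma~\ref{lem:matrix}, we deduce
\[
2\HH_G(\{\tilde b_i\})\supseteq P(e^{s\tau G})\HH_G(\{b_i\})\supseteq\BB_{\delta(R^{-C}\tau)^K}.
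\]
Since $\|\tilde b_i\|\le CR\nu$, the generators $G'^jb_i'$ and $G^j\tilde b_i$ differ by at most $R^C\nu^2/\tau$.
The support functions of the two hulls differ by at most the same amount on the unit sphere.
By \eqref{eq:small}, $\HH_{G'}(\{b_i'\})$ contains $\BB_{\delta'}$.
The bounds $\delta'\le\nu'\le\tau'^2$ follow from $R^{C_1}\tau\le1$.
\end{proof}

\subsubsection{\textbf{A Correction Stage}}
The matrices $P(e^{\sigma G})$ can have condition numbers that are exponential in $K$.
We therefore measure the remaining error in a slowly shrinking family of convex sets instead of balls.

\begin{lem}\label{lem:stage}
There is a constant $C_2$ with the following property.
For every alphabet and every admissible $P$ of order $K$, there is a family of concatenations of alphabet words with a common duration of at most $2nR^{-2}$.
It has a default member with transition map $\Psi$ and $\|\Psi(p)-p\|\le R^{C_2}\nu$.
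For every $e\in\RR^n$ with $\|e\|\le\delta R^{-C_2K}$, some member $W$ satisfies
\begin{equation}
\|\Phi_W(x)-\Psi(x)-e\|\le\nu(R^{C_2}\tau)^K+R^{C_2}\nu(\nu+\|x-p\|)\qquad\text{for }\|x-p\|\le\varrho_0/4.
\label{eq:stage}
\end{equation}
\end{lem}

\begin{proof}
Set $d:=R^2$, $M:=R^{2n+11}$, $H_0:=\lceil R^{-2}/\tau\rceil$, $T:=H_0\tau$, and $\sigma_0:=R^{-3n-2}$.
Let $\Pi(\sigma)$ be the Taylor polynomial of degree $d$ of $\sigma\mapsto P(e^{\sigma G})$ at zero.
This function is bounded by $CR$ for complex $|\sigma|\le1/R$.
Since $K\log(1/\tau)\le R^2$, we have
\begin{equation}
\|\Pi(\sigma)-P(e^{\sigma G})\|\le CR(R\sigma_0)^{d+1}\le\tau^K\qquad\text{on }[0,\sigma_0].
\label{eq:taylor}
\end{equation}

\emph{Convex sets.}
Let $\sigma_{l+1}:=(1-1/(8d^2))\sigma_l$, and let $\bar l$ be the first index with $\sigma_{\bar l}<32d^2M\tau$.
Then $\bar l\le8d^2\log(1/\tau)+1\le R^6$.
Define
\[
\HH_l:=\HH_G(\{\Pi(\sigma)b_i\mid0\le\sigma\le\sigma_l,\ 2\le i\le m\}).
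\]
For $l<\bar l$, choose a multiple $\varsigma_l$ of $M\tau$ in $[\sigma_l/(16d^2),\sigma_l/(8d^2)]$.
Let $\Sigma_l$ be the set of multiples of $\varsigma_l$ in $(0,\sigma_{l+1}]$.
It has at most $16d^2$ elements, and every point of $[0,\sigma_l]$ is within $\sigma_l/(4d^2)$ of it.

Markov's inequality bounds the derivative of a real polynomial of degree at most $d$ on $[0,\sigma_l]$ by $2d^2/\sigma_l$ times its maximum modulus.
This maximum is therefore at most twice the maximum on $\Sigma_l$.
We apply this to the polynomials $\xi^\intercal G^j\Pi(\sigma)b_i$, $\xi\in\RR^n$, compare support functions, and use \eqref{eq:H2}.
Together with \eqref{eq:H1}, this gives
\begin{equation}
(2n+3)\HH_l\subseteq R^{2n}\conv\mathcal V_l,\qquad \mathcal V_l\subseteq2\HH_{l+1},
\label{eq:chain}
\end{equation}
where
\[
\mathcal V_l:=\{\kappa\,e^{gTG}\Pi(\sigma)b_i\mid\kappa=\pm1,\ g\in[n],\ \sigma\in\Sigma_l,\ 2\le i\le m\}.
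\]

\emph{Words.}
We use $H:=nH_0$ blocks.
For every $l<\bar l$ and every tuple $(\kappa,g,\sigma,i)$ in the definition of $\mathcal V_l$, we reserve $R^{2n}$ \emph{toggles}.
There are at most $M$ toggles, and we give them distinct offsets $\iota\in[M]$.
A toggle owns the positions
\[
gH_0+\iota+j\sigma/\tau,\qquad j\in[R].
\]
Different toggles own disjoint sets, because $\sigma/\tau$ is a positive multiple of $M$ and $\iota+j\sigma/\tau<H_0$.

By default, a toggle places kicks of type $i$ at its positions with $\kappa P_j=-1$.
When flipped, it places them at its positions with $\kappa P_j=1$ instead.
The family consists of all words obtained by flipping toggles.
Each has at most $MR$ kicks, so Lemma~\ref{lem:response} gives the bound on $\Psi(p)-p$.
By \eqref{eq:taylor}, a flip changes the sum in \eqref{eq:response} at $x=p$ by
\begin{equation}
\kappa\,e^{(gT+\iota\tau)G}P(e^{\sigma G})b_i=e^{\iota\tau G}v+O(\nu\tau^K),
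\label{eq:flip}
\end{equation}
where $v\in\mathcal V_l$ is the vector that belongs to the toggle.

\emph{Choice of the flips.}
By Lemma~\ref{lem:matrix} with $\sigma=R^{-3n-3}$, some $\sigma^*\le\sigma_0$ satisfies $\|P(e^{\sigma^*G})^{-1}\|\le R^{CK}$.
If $C_2$ is large, (iii) gives $e\in P(e^{\sigma^*G})\HH_G(\{b_i\})$.
By \eqref{eq:taylor}, some $e_0\in\HH_0$ is within $C\nu\tau^K$ of $e$.

Suppose that $e_l\in(2n+3)\HH_l$ and $l<\bar l$.
By \eqref{eq:chain} and Carath\'eodory's theorem, $e_l=\sum_v\alpha_vv$ with at most $n+1$ vectors $v\in\mathcal V_l$ and $0\le\alpha_v\le R^{2n}$.
For each $v$, flip $\lfloor\alpha_v\rfloor$ of its toggles at level $l$.
The new remainder is
\[
e_{l+1}:=e_l-\sum_{\text{flips}}e^{\iota\tau G}v=\sum_v(\alpha_v-\lfloor\alpha_v\rfloor)v-\sum_{\text{flips}}(e^{\iota\tau G}-I)v.
\]
The first sum on the right lies in $2(n+1)\HH_{l+1}$.
By \eqref{eq:H1}, the second lies in $CM^2\tau\HH_{l+1}\subseteq\HH_{l+1}$.
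Hence $e_{l+1}\in(2n+3)\HH_{l+1}$.

At the end, $\sigma_{\bar l}\le R^C\tau$, so Lemma~\ref{lem:matrix} and \eqref{eq:taylor} give $\|e_{\bar l}\|\le\nu(R^C\tau)^K$.
The changes \eqref{eq:flip} of all flipped toggles thus add up to $e$ within $\nu(R^C\tau)^K$.
Lemma~\ref{lem:response}, applied to $W$ and to the default member, gives \eqref{eq:stage}.
\end{proof}

\subsubsection{\textbf{The Hierarchy of Alphabets}}
Let $a_0:=\tau_*^{k_0}$, so that $a_0/h=1/(\tau_*\Delta t)$.
Take the SUR word of length $\lceil\tau_*/h\rceil$ for the constant control $\uf$.
Append $\lceil a_0/h\rceil$ copies of the letter $i$ to obtain $w_i$.
These words have a common duration $\tau_0\in[\tau_*,2\tau_*]$ and an accumulated deviation $O(a_0)$ from $\uf$.
Clearly, $\|X_i\|\le Ca_0$ on $\DD_{2\varrho_0}$.

By Proposition~\ref{prop:sur}, $\theta(0)=O(a_0)$ and $D\theta(0)=e^{\tau_0A}+O(a_0)$.
The argument for (ii) in Lemma~\ref{lem:refine} gives $p_0=O(a_0/\tau_0)$ and $G_0=A+o(1)$.
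Moreover, $b_i=a_0(f_i(0)-f_1(0)+o(1))$.
Since $(A,B)$ is controllable, (iii) holds with radius $a_0/C$.

Starting from $k_0$, let $P^{(j)}$ be the polynomial of Lemma~\ref{lem:pte} for $k=k_j$, let $K_j$ be its order, and set $k_{j+1}:=k_j+K_j$.
Let $J$ be the last index with $k_J\le R^{1/4}$.
Since $1+c/\sqrt{\log R}\le k_{j+1}/k_j\le2$ for $j\le J$, we have
\begin{equation}
J\le C(\log R)^{3/2},\qquad k_J\ge R^{1/4}/2.
\end{equation}
In particular, $R^{C_1(J+1)}\le\exp(C(\log R)^{5/2})$, where $C$ does not depend on $c_0$.
We now fix $c_0$ so small that
\begin{equation}
2\tau_*R^{C_1(J+1)}\le\tau_*^{1/2}.
\label{eq:budget}
\end{equation}
For $\tau\le\tau_*^{1/2}$, we have $K_j\log(1/\tau)\ge ck_j\log N/\sqrt{\log R}$.
Since $\log N/(\log R)^{3/2}\to\infty$, every fixed constant $C$ satisfies, for large $N$,
\begin{equation}
\tau^{K_j}\le R^{-Ck_j}\qquad\text{for all }j\le J\text{ and }\tau\le\tau_*^{1/2}.
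\label{eq:key}
\end{equation}

We claim that Lemma~\ref{lem:refine}, applied with $P^{(0)},\dots,P^{(J-1)}$, produces alphabets $j=0,\dots,J$ with durations $\tau_j$, radii $2\varrho_0-j\varrho_0/R$, and
\begin{equation}
\nu_j=a_jR^{C_1k_j},\qquad \delta_j=a_jR^{-C_1k_j},\qquad a_{j+1}:=a_j\tau_j^{K_j}.
\end{equation}
For $j=0$, the words above form such an alphabet, and $\nu_0\le\tau_0^2$ because $k_0\ge3$.
Assume the claim up to $j$.
The durations do not decrease, so $a_j\le\tau_j^{k_j}\le\tau_j^{2K_j+1}$.
Hence
\begin{equation}
\nu_j^2/\tau_j\le a_j\tau_j^{2K_j}R^{2C_1k_j},
\label{eq:quadratic}
\end{equation}
and \eqref{eq:small} follows from \eqref{eq:key}.
The condition on $\tau_j$ follows from \eqref{eq:budget}, and the condition on the radius from $J<R$.
The accumulated change of $(p,G)$ is at most $JR^{C_1}\tau_*^{1/2}=o(1)$.
All hypotheses of Lemma~\ref{lem:refine} hold, which proves the claim.

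\subsubsection{\textbf{Assembling the Word}}
For $j\le J$, the polynomial $P^{(j)}(\lambda)P^{(j)}(\lambda^{k_j^2})$ has coefficients in $\{-1,0,1\}$, degree less than $k_j^4\le R$, and order $2K_j$.
Let stage $j$ be the family that Lemma~\ref{lem:stage} provides for this polynomial and alphabet $j$.
Denote its default map by $\Psi_j$, and set
\[
r_j:=\delta_jR^{-2C_2K_j},\qquad \zeta_j:=R^{C_1+C_2}\nu_j/\tau_j\qquad(j\le J),\qquad r_{J+1}:=a_J.
\]
Stage $j$ accepts all corrections $\|e\|\le r_j$.
For $\|x-p_j\|\le7\zeta_j$, its error \eqref{eq:stage} is at most $a_j\tau_j^{2K_j}R^{Ck_j}$ by \eqref{eq:quadratic}.
On the other hand, $r_{j+1}\ge a_j\tau_j^{K_j}R^{-Ck_j}$.
By \eqref{eq:key}, the error of stage $j$ is thus at most $r_{j+1}/4$.

Two passes through all stages take a time of at most $4n(J+1)R^{-2}=o(1)$.
The transition maps of all their subwords, and the inverses of these maps, therefore have Lipschitz constant at most two on $\BB_{2\varrho_0}$.
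Define reference points by
\[
z_{J+1}:=z'_{J+1}:=p_J,\qquad z_j:=\Psi_j^{-1}(z_{j+1}),\qquad z_j':=\Psi_j(z'_{j+1}).
\]
We have $r_j\le\zeta_j$ and $\|\Psi_j(p_j)-p_j\|\le\zeta_j$.
For $j<J$, we also have $\|p_{j+1}-p_j\|\le\zeta_j$ and, by \eqref{eq:key}, $\zeta_{j+1}\le\zeta_j/6$.
Downward induction shows that $z_{j+1},z'_{j+1}$ are within $2\zeta_j$ of $p_j$, and that $z_j,z'_j$ are within $6\zeta_j$ of $p_j$.

\emph{Entry.}
Let $\|x_j-z_j\|\le r_j/2$.
Use stage $j$ at $x_j$ with $e:=z_{j+1}-\Psi_j(x_j)$.
The resulting word maps $x_j$ to a point $x_{j+1}$ with $\|x_{j+1}-z_{j+1}\|\le r_{j+1}/2$.

\emph{Exit.}
Let $\|y_j-z'_j\|\le r_j/2$.
Use stage $j$ at $z'_{j+1}$ with $e:=y_j-z'_j$.
The resulting word $W$ satisfies $\|\Phi_W(z'_{j+1})-y_j\|\le r_{j+1}/4$.
Hence $y_{j+1}:=\Phi_W^{-1}(y_j)$ satisfies $\|y_{j+1}-z'_{j+1}\|\le r_{j+1}/2$.

Concatenate the entry words for $j=0,\dots,J$ and the exit words for $j=J,\dots,0$.
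Both $x_{J+1}$ and $y_{J+1}$ are within $a_J/2$ of $p_J$.
This middle word thus maps $x_0$ to within $2a_J$ of $y_0$, whenever $\|x_0-z_0\|\le r_0/2$ and $\|y_0-z'_0\|\le r_0/2$.

Split the remaining cells into two intervals of duration $\Delta t/2+o(1)$.
If $\hat r$ is small, \eqref{eq:ift} provides relaxed controls that steer $x$ to $z_0$ on the first interval and $z'_0$ to $y$ on the second.
Let $w'$ and $w''$ be their SUR words, and put $x_0:=\Phi_{w'}(x)$ and $y_0:=\Phi_{w''}^{-1}(y)$.
By Proposition~\ref{prop:sur} and Gr\"onwall's lemma, these points exist and are within $Ch$ of $z_0$ and $z'_0$, respectively.
We have $Ch\le r_0/2$, because $r_0\ge a_0R^{-C}$ and $a_0/h$ grows like a power of $N$.

Let $w$ consist of $w'$, the middle word, and $w''$.
It has length $N$, and
\[
\|\Phi_w(x)-y\|\le Ca_J\le C\tau_*^{k_J/2}\le\exp(-R^{1/4}).
\]
This is \eqref{eq:rate} with $c=c_0/4$.

It remains to bound the trajectory.
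We have $\|z_0\|,\|z_0'\|\le C\zeta_0$.
By \eqref{eq:ift}, the two relaxed controls are within $C(\|x\|+\|y\|+\zeta_0)$ of $\uf$.
The middle word consists of at most $1/\tau_0$ words of the first alphabet, each with an accumulated deviation $O(a_0)$ from $\uf$.
The accumulated deviation of $w$ from $\uf$ is therefore at most $C(\|x\|+\|y\|+\zeta_0)$.
Finally, $\zeta_0\le R^C\tau_*^{k_0-1}\le\tau_*^{k_0-2}\le N^{\eta-1}$.
Since $\|\varphi(t,x,\uf)\|\le C\|x\|$ on $[0,\Delta t]$, Proposition~\ref{prop:sur} completes the proof. \hfill$\square$

\end{document}
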